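# Direct and inverse theorems on the rate of convergence of a composite iterative method for equilibrium, variational inequality and optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung proved that a composite iterative scheme converges strongly to the minimizer of a strongly convex function over the common solutions of a generalized mixed equilibrium problem, a variational inequality and countably many fixed point problems. We determine how fast it converges, without assuming an error bound or linearity.

Under hypotheses weaker than Jung's, we bound the distance to the minimizer explicitly by a functional $K(t)$ attached to the problem. We prove a converse when the weights are $\alpha_n=cn^{-p}$, with $0<p<1$ or with $p=1$ and $c$ large, and the other data converge fast enough. For $0<\sigma\le1$, the objective error is then $O(\alpha_n^\sigma)$ if and only if $K(t)=O(t^\sigma)$. If $p<1$ and the gradient does not vanish at the minimizer, we obtain two-sided estimates for every such problem.

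In this setting the rate $O(\alpha_n)$ forces Lagrange multipliers to exist. It is equivalent to their existence when each of the three constraints separately has a linear error bound. For $p=1$, our bound on the distance has the best worst-case order available to deterministic methods in infinite dimensions.

**Mathematics Subject Classifications:** 47H09; 47J20; 47J25; 41A25; 41A27; 90C25.

**Keywords:** generalized mixed equilibrium problem, nonexpansive mapping, variational inequality, rate of convergence, inverse theorem, saturation, Lagrange multiplier

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection onto $C$ and $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$.

Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $B:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with

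$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is written $GMEP(\Theta,\varphi,B)$. When $\Theta=0$ and $\varphi=0$, it is a variational inequality, with solution set $VI(C,B)$.

Let $F,B:C\to H$ be inverse-strongly monotone, and let $T_n:C\to C$ be nonexpansive. We consider the problem

$$\min_{x\in\Omega}\ g(x):=\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\tag{1.2}$$

where $A$ is strongly positive, $h'=\gamma f$ for a $k$-Lipschitz mapping $f$, and

$$\Omega=\bigcap_{n\ge1}\operatorname{Fix}(T_n)\cap VI(C,F)\cap GMEP(\Theta,\varphi,B).$$

In 2011, building on the method of Halpern [2], Jung [3] studied the scheme

$$\begin{cases}\Theta(u_n,y)+\langle Bx_n,y-u_n\rangle+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ s_n=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))T_nP_C(u_n-\lambda_nFu_n),\\ y_n=P_Cs_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nFy_n).\end{cases}\tag{IS}$$

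He assumed $C\pm C\subset C$, in which case $y_n=s_n$. We have inserted the projection to allow an arbitrary $C$. His Theorem 3.1 gives strong convergence of $\{x_n\}$ and $\{u_n\}$ to the solution $q$ of (1.2). Its main control conditions are $\alpha_n\to0$, $\sum\alpha_n=\infty$, and bounded variation of the parameters and of $\{T_n\}$. It gives no information on the speed of convergence.

Later work on related methods gives quantitative results of three kinds.

First, some bounds hold for all nonexpansive mappings. Sabach and Shtern [4] and Lieder [5] bounded the fixed point residual by $O(1/n)$. Kohlenbach [6] and Dumitru and Leuştean [7] obtained rates of metastability. These do not give a rate for $\|x_n-q\|$ or $|g(x_n)-g(q)|$.

Second, rates are known under sufficient geometric conditions. In 2026, Barros et al. [8] treated Halpern iterations under Hölder error bounds. Boţ et al. [9] treated diagonal methods under Hölderian growth or the Attouch–Czarnecki condition; see also [10]. For the implicit Lavrentiev regularization, Hofmann et al. [11] used variational source conditions.

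Third, converse and saturation results are known for linear operators. See Butzer and Westphal [12] for ergodic means and Plato [13] for Lavrentiev regularization.

We know of no inverse theorem for explicit iterations with general nonlinear nonexpansive mappings. The classical comparison with the implicit method, going back to Lions [14], has an error of order $n^{p-1}$ when $\alpha_n=cn^{-p}$. That error can exceed the quantity being estimated when $p>1/2$, and it does not tend to zero when $p=1$.

In this article, we prove direct and inverse theorems for (IS). Let $W$ be the nonexpansive mapping obtained from one pass of (IS) with $\alpha_n=0$ and the other data at their limits. Put

$$K(t)=\inf_{y\in H}\left\{\|y-q\|^2+\Big\|\frac{y-Wy}{t}+g'(q)\Big\|^2+\frac{\langle y-Wy,y-q\rangle}{t}\right\}.$$

The first two terms are modelled on Peetre's $K$-functional and on approximate source conditions [15]. The third is needed to capture the objective error.

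Theorem 3.1 bounds $\|x_n-q\|$ in terms of $K$ and contains Jung's theorem. For regular weights and rapidly convergent data, Theorem 3.2 and its corollaries show that $K$ also determines the order of the objective error. Theorem 3.5 compares $K$ with a functional that depends only on the three constraint sets, $q$ and $g'(q)$. Theorem 3.6 concerns worst-case optimality.

## 2 Preliminaries and lemmas

The letter $M$ denotes a positive constant that may change from line to line. It does not depend on $n$, $t$ or the variable point. We write $a^+=\max\{a,0\}$, and $a\asymp b$ means $M^{-1}b\le a\le Mb$ for large $n$ or small $t$. We shall use the identity

$$\|(1-\theta)x+\theta y\|^2=(1-\theta)\|x\|^2+\theta\|y\|^2-\theta(1-\theta)\|x-y\|^2.\tag{2.1}$$

A mapping $F$ is *$\alpha$-inverse-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$. The bifunction is subject to the following conditions, for all $x,y,z\in C$:

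(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([16,17]). *Assume* (A1)–(A4) *and let $r>0$. For each $x\in H$ there is a unique $z\in C$ with $\Theta(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $x\mapsto z$ is firmly nonexpansive.*

**Lemma 2.2** (Browder [18]). *Let $W:H\to H$ be nonexpansive with a fixed point, and let $a\in H$. For $t>0$, the equation $z-Wz=t(a-z)$ has a unique solution $z_t$, and $z_t\to P_{\operatorname{Fix}(W)}a$ as $t\downarrow0$.*

**Lemma 2.3** (cf. [19]). *Let $a_n,b_n,\alpha_n\ge0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\kappa>0$. If $a_n\le(1-\kappa\alpha_n)a_{n-1}+\alpha_nb_n$ for large $n$, then $\limsup a_n\le\kappa^{-1}\limsup b_n$.*

The following hypotheses are in force from now on.

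(H1) $\Theta$ satisfies (A1)–(A4), and $\varphi$ is convex and lower semicontinuous. The mappings $F$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone, with $\alpha,\beta>0$.

(H2) The nonexpansive mappings $T_n:C\to C$ converge to $T$ uniformly on bounded sets, $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)$, and $\Omega\ne\emptyset$.

(H3) $A$ is bounded and self-adjoint on $H$, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. The mapping $f:H\to H$ is $k$-Lipschitz, $h'=\gamma f$, $u\in H$, $\mu,\gamma,\bar\gamma\ge0$, and
$$\eta:=1+\mu\bar\gamma-\gamma k>0.$$

(H4) The sequences $\beta_n\in[0,1]$, $\lambda_n\in(0,2\alpha)$ and $r_n\in(0,2\beta)$ converge to $\bar\beta\in[0,1)$, $\bar\lambda\in(0,2\alpha)$ and $\bar r\in(0,2\beta)$.

For $x\in C$, let $S_rx$ be the point $u_n\in C$ given by the first line of (IS) when $x_n=x$ and $r_n=r$. Put $\Pi_\lambda=P_C(I-\lambda F)$. The next facts are standard.

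**Lemma 2.4.** *Let $r,r'\in(0,2\beta)$. Then $S_r$ is well defined and nonexpansive, and $\operatorname{Fix}(S_r)=GMEP(\Theta,\varphi,B)$. There is $\kappa>0$, depending on $r$, such that for $x\in C$ and $z\in\operatorname{Fix}(S_r)$,*

$$\|S_rx-z\|^2\le\|x-z\|^2-\kappa\|x-S_rx\|^2,\qquad\|S_{r'}x-S_rx\|\le|1-r'/r|\,\|x-S_rx\|.$$

*The same holds for $\Pi_\lambda$, $\lambda\in(0,2\alpha)$, with $\operatorname{Fix}(\Pi_\lambda)=VI(C,F)$.*

**Proof.** The bifunction $\Theta(x,y)+\varphi(y)-\varphi(x)$ satisfies (A1)–(A4). By Lemma 2.1, $S_r$ is a firmly nonexpansive mapping composed with the nonexpansive mapping $I-rB$. Its fixed points are the solutions of (1.1). Moreover,

$$\|S_rx-z\|^2\le\|x-z\|^2-(2\beta/r-1)\|r(Bx-Bz)\|^2-\|x-S_rx-r(Bx-Bz)\|^2,$$

so $\kappa=\frac12\min\{1,2\beta/r-1\}$ works.

Test the inequalities defining $w=S_rx$ and $w'=S_{r'}x$ against each other and add them. By (A2), $\|w'-w\|^2\le(r'/r-1)\langle w'-w,w-x\rangle$, which gives the second estimate. Finally, $\Pi_\lambda$ is the case $\Theta=0$, $\varphi=0$, $B=F$. □

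Put $\bar A=I+\mu A$ and $\Lambda=\|\bar A\|+\gamma k$. The gradient $g'=\bar A-\gamma f-u$ is $\eta$-strongly monotone and $\Lambda$-Lipschitz. Since $\Omega$ is closed and convex, (1.2) has a unique solution $q$. With $\zeta=g'(q)$, we have $q=P_\Omega(q-\zeta)$.

Define nonexpansive mappings on $H$ by

$$V=((1-\bar\beta)I+\bar\beta T\Pi_{\bar\lambda})P_C,\qquad W=T\Pi_{\bar\lambda}S_{\bar r}V.$$

For $y\in H$ and $t>0$, put

$$\Phi(y)=\langle y-Wy,y-q\rangle,\qquad\ell(y)=-\langle\zeta,y-q\rangle,\qquad\rho(t,y)=\frac{y-Wy}t+\zeta,$$

$$J(t,y)=\|y-q\|^2+\|\rho(t,y)\|^2+\Phi(y)/t,\qquad K(t)=\inf_{y\in H}J(t,y).$$

Then

$$\Phi(y)/t=\ell(y)+\langle\rho(t,y),y-q\rangle,\tag{2.2}$$

$$2\Phi(y)=\|y-q\|^2-\|Wy-q\|^2+\|y-Wy\|^2\ge\|y-Wy\|^2.\tag{2.3}$$

For $x\in C$, let $\operatorname{res}(x)=\|x-S_{\bar r}x\|+\|x-\Pi_{\bar\lambda}x\|+\|x-Tx\|$.

The intermediate points in the computation of $Wy$ are

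$$p_1=P_Cy,\quad p'=\Pi_{\bar\lambda}p_1,\quad p''=Tp',\quad p_2=Vy,\quad p_3=S_{\bar r}p_2,\quad p_4=\Pi_{\bar\lambda}p_3.$$

Thus $y-Wy$ is the sum of the six vectors

$$y-p_1,\quad\bar\beta(p_1-p'),\quad\bar\beta(p'-p''),\quad p_2-p_3,\quad p_3-p_4,\quad p_4-Wy.\tag{2.4}$$

**Lemma 2.5.** *Each vector in* (2.4) *has norm at most $M\sqrt{\Phi(y)}$. Consequently,*

$$\|y-Vy\|+\|y-Wy\|+\operatorname{res}(Vy)\le M\sqrt{\Phi(y)},$$

*and $\operatorname{Fix}(W)=\Omega$.*

**Proof.** By (2.1), (2.3) and Lemma 2.4, there is $\kappa>0$ with

$$\begin{aligned}2\Phi(y)\ge{}&\|y-p_1\|^2+\bar\beta\kappa\|p_1-p'\|^2+\bar\beta(1-\bar\beta)\|p_1-p''\|^2\\&+\kappa\|p_2-p_3\|^2+\kappa\|p_3-p_4\|^2+\|y-Wy\|^2.\end{aligned}$$

Since $\bar\beta<1$, this bounds the first five vectors and the sum of all six, hence also the sixth. The bound on $\operatorname{res}(p_2)$ follows because $I-\Pi_{\bar\lambda}$ and $I-T$ are 2-Lipschitz. If $Wy=y$, then $y=Vy$ and $\operatorname{res}(y)=0$, so $y\in\Omega$. The reverse inclusion is clear. □

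Let $z_t$ be the point of Lemma 2.2 for $a=q-\zeta$. Then $z_t\to q$ and $\rho(t,z_t)=q-z_t$. By (2.2),

$$\ell(z_t)=\|z_t-q\|^2+\Phi(z_t)/t,\qquad K(t)\le2\ell(z_t).\tag{2.5}$$

**Lemma 2.6.**

(1) *$K(t)\to0$ as $t\downarrow0$, and $\frac t{2+t}\|\zeta\|^2\le K(t)\le\|\zeta\|^2$.*

(2) *If $0<t'\le t/2$ and $s\in H$, then*
$$\ell(s)\le K(t)+\big(2\sqrt{K(t)}+\|\rho(t',s)\|\big)\big(\sqrt{K(t)}+\|s-q\|\big).$$

(3) *If $0<t'\le t/2$, then $K(t')\le21K(t)$.*

**Proof.** (1) The limit follows from (2.5), and $J(t,q)=\|\zeta\|^2$. With $w=(y-Wy)/t$, (2.3) gives

$$J(t,y)\ge\|w+\zeta\|^2+\tfrac t2\|w\|^2\ge\tfrac t{2+t}\|\zeta\|^2.$$

(2) Fix $y$, and write $J=J(t,y)$, $\rho=\rho(t,y)$, $\rho'=\rho(t',s)$. Since $I-W$ is monotone,

$$0\le(t-t')(\ell(y)-\ell(s))+\langle t\rho-t'\rho',y-s\rangle.$$

Also $\ell(y)\le J$ by (2.2). Therefore

$$\ell(s)\le J+2\sqrt J\big(\sqrt J+\|s-q\|\big)+\langle\rho',s-y\rangle^+.\tag{2.6}$$

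Bound the last term by $\|\rho'\|(\sqrt J+\|s-q\|)$ and take the infimum over $y$.

(3) Take $s=z_{t'}$. Then $\|s-q\|^2\le\ell(s)$, and $\langle\rho',s-y\rangle=\langle q-s,s-y\rangle\le\frac14\|y-q\|^2$. Hence (2.6) gives

$$\ell(s)\le\tfrac{13}4J+2\sqrt{J\ell(s)}\le\tfrac{21}4J+\tfrac12\ell(s).$$

Now apply (2.5). □

## 3 Main results

In this section, $x_1\in C$, the sequences are generated by (IS), and the weights $\alpha_n\ge0$ satisfy

(C1) $\alpha_n\to0$, $\ \sum\alpha_n=\infty$, $\ \sum|\alpha_{n+1}-\alpha_n|<\infty$.

Fix $n_0\ge2$ such that $\alpha_n\le1/(2\Lambda)$ for $n\ge n_0$. Put

$$V_n=((1-\beta_n)I+\beta_nT_n\Pi_{\lambda_n})P_C,\qquad W_n=T_n\Pi_{\lambda_n}S_{r_n}V_{n-1},$$

$$\Gamma_n(y)=\bar AW_ny-\gamma f(V_{n-1}y)-u,\qquad Q_n=W_n-\alpha_n\Gamma_n.$$

Then $x_{n+1}=V_ns_n$ and $s_n=Q_ns_{n-1}$. The mapping $\Gamma_n$ is $\Lambda$-Lipschitz, $\Gamma_n(q)=\zeta$, and $W_nq=q$.

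For $n\ge n_0$ we have $\|I-\alpha_n\bar A\|\le1-\alpha_n(1+\mu\bar\gamma)$, so $Q_n$ is $(1-\eta\alpha_n)$-Lipschitz. In particular,

$$\|s_n-q\|\le(1-\eta\alpha_n)\|s_{n-1}-q\|+\alpha_n\|\zeta\|,$$

and $\{s_n\}$ is bounded. Let $\mathcal B$ be a closed ball about $q$, of radius at least $\|\zeta\|$, that contains $\{s_n\}$. Define

$$\varepsilon_m=\sup\{\|W_{n+1}y-Wy\|+\|V_ny-Vy\|:\ n\ge m,\ y\in\mathcal B\}.$$

By Lemma 2.4, there is a bounded set $\mathcal B'\subset C$ such that

$$\varepsilon_m\le M\sup_{n\ge m}\Big(|\beta_n-\bar\beta|+|\lambda_n-\bar\lambda|+|r_n-\bar r|+\sup_{z\in\mathcal B'}\|T_nz-Tz\|\Big)\to0.$$

**Theorem 3.1.** *Assume* (H1)–(H4) *and* (C1). *Let $n\ge m\ge n_0$ and $t\ge\sum_{i\ge m}|\alpha_{i+1}-\alpha_i|$. Then $\|u_{n+1}-q\|\le\|x_{n+1}-q\|\le\|s_n-q\|$ and*

$$\|s_n-q\|\le\|s_m-q\|\prod_{i=m+1}^n(1-\eta\alpha_i)+\Big(2+\frac{3(1+\Lambda)}\eta\Big)\Big(\sqrt{K(t)}+\frac{\varepsilon_m}t\Big).\tag{3.1}$$

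*In particular, $\{x_n\}$ and $\{u_n\}$ converge strongly to the solution $q$ of* (1.2).

**Proof.** The first two inequalities hold because $S_{r_{n+1}}$ and $V_n$ are nonexpansive and fix $q$.

Since $K(t)\le J(t,q)=\|\zeta\|^2$, the infimum defining $K(t)$ may be taken over $\mathcal B$. Fix $y\in\mathcal B$, and for $n\ge m$ put

$$b=\sqrt{J(t,y)}+\varepsilon_m/t,\qquad\theta_n=\alpha_n/t,\qquad q_n=(1-\theta_n)q+\theta_ny.$$

The choice of $t$ and $\alpha_n\to0$ give $\theta_n\in[0,1]$ and $\sum_{n>m}\|q_n-q_{n-1}\|\le b$. For $n>m$,

$$\|y-q\|\le b,\qquad\Big\|\frac{y-W_ny}t+\zeta\Big\|\le b,\qquad\langle y-W_ny,y-q\rangle\le tb^2.\tag{3.2}$$

We compare $s_n$ with $q_n$. The comparison uses the fact that a nonexpansive mapping is almost affine on a segment whose length it almost preserves, an idea from nonlinear ergodic theory [20].

**Step 1:** We estimate one iteration. Let $n>m$ and $q_n'=(1-\theta_n)Q_nq+\theta_nQ_ny$. Then

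$$q_n'-q_n=-\alpha_n\Big(\frac{y-W_ny}t+\zeta\Big)-\alpha_n\theta_n(\Gamma_n(y)-\zeta),$$

so $\|q_n'-q_n\|\le(1+\Lambda)\alpha_nb$. Applying (2.1) before and after $Q_n$, we get

$$\|s_n-q_n'\|^2\le(1-\eta\alpha_n)^2\|s_{n-1}-q_n\|^2+\theta_n\big(\|y-q\|^2-\|Q_ny-Q_nq\|^2\big).$$

By (3.2), the last parenthesis is at most

$$2\langle y-q,\ y-W_ny+\alpha_n(\Gamma_n(y)-\zeta)\rangle\le2(1+\Lambda)tb^2.$$

Let $R\ge\max\{b,\|s_{n-1}-q_n\|\}$. Since $(1-\eta\alpha_n)R\ge b/2$, taking square roots gives $\|s_n-q_n'\|\le(1-\eta\alpha_n)R+2(1+\Lambda)\alpha_nb$. Hence

$$\|s_n-q_n\|\le(1-\eta\alpha_n)R+3(1+\Lambda)\alpha_nb.\tag{3.3}$$

**Step 2:** We prove (3.1). Let $M_0=3(1+\Lambda)/\eta\ge1$ and $a_n=(\|s_n-q_n\|-M_0b)^+$. Taking $R=\max\{M_0b,\|s_{n-1}-q_n\|\}$ in (3.3), we obtain

$$a_n\le(1-\eta\alpha_n)a_{n-1}+\|q_n-q_{n-1}\|.$$

Also $a_m\le\|s_m-q\|$ and $\|s_n-q\|\le a_n+(M_0+1)b$. Iterating and taking the infimum over $y$ gives (3.1).

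**Step 3:** We prove convergence. Any fixed $t>0$ is allowed for all large $m$. Let $n\to\infty$, then $m\to\infty$, and then $t\downarrow0$. By Lemma 2.6(1), $s_n\to q$. □

For the inverse theorem, put $\delta_n=\alpha_n-\alpha_{n+1}$ and $\tau=2\eta/3$. We assume:

(C2) $\delta_n>0$, $\ \chi:=\limsup\delta_n/\alpha_n^2<\tau$, and $\delta_{n-1}/\delta_n=1+O(\alpha_n)$;

(C3) $\varepsilon_n=O(\alpha_n^3)$.

The weights $\alpha_n=cn^{-p}$ satisfy (C1) and (C2) if $0<p<1$ and $c>0$, or if $p=1$ and $\eta c>3/2$. Condition (C3) then holds, for example, if $\beta_n,\lambda_n,r_n$ are constant and $T_n\to T$ geometrically on bounded sets.

Call a positive nonincreasing sequence $\{\psi_n\}$ *admissible* if $\alpha_n^2=O(\psi_n)$ and $\psi_{n-1}\le(1+\tau\alpha_n)\psi_n$ for large $n$. Sums of admissible sequences are admissible. By (C2),

$$\alpha_{n-1}/\alpha_n\le1+(\chi+o(1))\alpha_n,\tag{3.4}$$

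so $\{\alpha_n^\sigma\}$ is admissible for $0<\sigma\le1$.

**Theorem 3.2.** *Assume* (H1)–(H4) *and* (C1)–(C3). *For an admissible sequence $\{\psi_n\}$, consider the statements*

(a) $K(2\alpha_n)=O(\psi_n)$;

(b) $|g(s_n)-g(q)|+\|s_n-q\|^2+\alpha_n^{-2}\|s_{n+1}-s_n\|^2+\alpha_n^{-1}\Phi(s_n)=O(\psi_n)$;

(c) $(g(q)-g(s_n))^+=O(\psi_n)$;

(d) $K(\alpha_n)=O(\psi_n)$.

*Then* (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c) $\Rightarrow$ (d). *If $\alpha_n=O(\psi_n)$, then* (b) *is also equivalent to*

(e) $|g(x_n)-g(q)|=O(\psi_n)$.

**Proof.** All estimates are for large $n$. Write

$$d_n=s_{n+1}-s_n,\qquad v_n=\|d_n\|^2/\alpha_n^2,\qquad D_n=\|s_n-q\|^2,\qquad\chi_n=\delta_n/\alpha_n^2,$$

and $\Phi_n=\Phi(s_n)$, $\ell_n=\ell(s_n)$, $\rho_n=\rho(\alpha_n,s_n)$.

Let $\Gamma(y)=\bar AWy-\gamma f(Vy)-u$. As above, $\Gamma$ is $\Lambda$-Lipschitz, $\Gamma(q)=\zeta$, and $W-t\Gamma$ is $(1-\eta t)$-Lipschitz for $t\le1/(2\Lambda)$. We have

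$$s_{n+1}=Ws_n-\alpha_{n+1}\Gamma(s_n)+O(\varepsilon_n).\tag{3.5}$$

Since $\alpha_{n+1}/\alpha_n=1+O(\alpha_n)$, it follows that

$$\|\rho_n\|\le\sqrt{v_n}+M\sqrt{D_n}+M\alpha_n.\tag{3.6}$$

**Step 1:** We show that $\{v_n\}$ is bounded. Subtracting consecutive instances of (3.5) gives

$$\|d_n-\delta_n\zeta\|\le(1-\eta\alpha_{n+1})\|d_{n-1}\|+M\big(\delta_n\sqrt{D_{n-1}}+\varepsilon_{n-1}\big).\tag{3.7}$$

By (3.4),

$$\sqrt{v_n}\le(1-\eta\alpha_n/3)\sqrt{v_{n-1}}+M\alpha_n(\chi_n+\varepsilon_{n-1}/\alpha_n^2),\tag{3.8}$$

and Lemma 2.3 applies.

**Step 2:** We show that (b) follows from the two estimates

$$D_n=O(\psi_n),\qquad\Phi_n/\alpha_n\le M\big(\psi_n+\sqrt{\psi_nv_n}\big).\tag{3.9}$$

More precisely, they imply

$$\limsup v_n/\psi_n\le M\limsup(\chi_n+\alpha_n^2/\psi_n).\tag{3.10}$$

Put $w_n=v_n/\psi_n$. We have $|\ell_{n+1}-\ell_n|\le\|\zeta\|\alpha_n\sqrt{v_n}$. Together with (2.2), (3.6) and (3.9), this gives

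$$|\ell_n|+|\ell_{n+1}|\le M\psi_n(1+\sqrt{w_n}).\tag{3.11}$$

Choose $\eta_1$ with $2\chi+\tau<\eta_1<2\eta$. Square (3.7), and use $\langle\zeta,d_n\rangle=\ell_n-\ell_{n+1}$, Young's inequality and $\delta_n=O(\alpha_n^2)$. We get

$$\|d_n\|^2+2\delta_n(\ell_{n+1}-\ell_n)\le(1-\eta_1\alpha_n)\|d_{n-1}\|^2+M(\alpha_n\delta_n\psi_n+\alpha_n^5).$$

Let $Z_n=\|d_n\|^2+2\delta_n\ell_{n+1}$. By (C2), $\delta_n-(1-\eta_1\alpha_n)\delta_{n-1}=O(\alpha_n\delta_n)$. Hence

$$Z_n\le(1-\eta_1\alpha_n)Z_{n-1}+M\alpha_n\delta_n(|\ell_n|+\psi_n)+M\alpha_n^5.\tag{3.12}$$

Put $\xi_n=Z_n^+/(\alpha_n^2\psi_n)$. By (3.11), $w_n\le\xi_n+M\chi_n(1+\sqrt{w_n})$. Since $\chi_n$ is bounded, this yields

$$w_n\le2\xi_n+M\chi_n.\tag{3.13}$$

By (3.4) and admissibility,

$$\frac{\alpha_{n-1}^2\psi_{n-1}}{\alpha_n^2\psi_n}\le1+(2\chi+\tau+o(1))\alpha_n.$$

Thus (3.12) gives, for some $\kappa>0$,

$$\xi_n\le(1-2\kappa\alpha_n)\xi_{n-1}+M\alpha_n\big(\chi_n+\chi_n\sqrt{w_n}+\alpha_n^2/\psi_n\big).$$

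By (3.13) and Young's inequality, the term $M\chi_n\sqrt{w_n}$ is at most $\kappa\xi_n$ plus a constant multiple of $\chi_n$. Absorbing it, we obtain

$$\xi_n\le(1-\kappa\alpha_n)\xi_{n-1}+M\alpha_n(\chi_n+\alpha_n^2/\psi_n).$$

Lemma 2.3 and (3.13) prove (3.10). Therefore $v_n$, $\Phi_n/\alpha_n$ and $\ell_n$ are $O(\psi_n)$. Since $|g(s_n)-g(q)+\ell_n|\le\Lambda D_n/2$, (b) follows.

**Step 3:** We show that (a) implies (b). Let $m=m(n)$ be the largest index with $\Sigma:=\sum_{m<i\le n}\alpha_i\ge1$. Then $m(n)\to\infty$, $\Sigma\le2$ and $\psi_m\le e^{\tau\Sigma}\psi_n$. Theorem 3.1 with $t=2\alpha_m$ gives

$$\sqrt{D_n/\psi_n}\le e^{-(\eta-\tau/2)}\sqrt{D_m/\psi_m}+M.$$

By induction, $D_n=O(\psi_n)$. Next apply Lemma 2.6(2) with $t=2\alpha_n$, $t'=\alpha_n$ and $s=s_n$. Together with (2.2) and (3.6), it gives the second estimate in (3.9). So Step 2 applies.

**Step 4:** We show that (c) implies (b), and that (e) implies (b) when $\alpha_n=O(\psi_n)$. By Lemma 2.5 and strong convexity,

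$$\|\Gamma(s_n)-g'(s_n)\|\le M\sqrt{\Phi_n},\qquad\langle g'(s_n),s_n-q\rangle\ge g(s_n)-g(q)+\tfrac\eta2D_n.$$

Take the inner product of (3.5) with $s_n-q$, and apply Young's inequality to the term $M\alpha_n\sqrt{\Phi_nD_n}$. This gives

$$\tfrac12\Phi_n+\big(\tfrac\eta2-M\alpha_n\big)\alpha_{n+1}D_n+\langle d_n,s_n-q\rangle\le\alpha_{n+1}(g(q)-g(s_n))+M\alpha_n^3.\tag{3.14}$$

Since $g$ is Lipschitz on bounded sets, Lemma 2.5 also gives

$$|g(x_{n+1})-g(s_n)|\le M\big(\sqrt{\Phi_n}+\alpha_n^3\big).\tag{3.15}$$

Under either hypothesis, therefore,

$$\tfrac14\Phi_n+\tfrac5{12}\eta\alpha_nD_n+\langle d_n,s_n-q\rangle\le M\alpha_n\psi_n.\tag{3.16}$$

Since $D_{n+1}=D_n+2\langle d_n,s_n-q\rangle+\alpha_n^2v_n$, we obtain

$$D_{n+1}\le\big(1-\tfrac56\eta\alpha_n\big)D_n+M\alpha_n(\psi_n+\alpha_nv_n).$$

Suppose first that $\alpha_nv_n=O(\psi_n)$. Divide by $\psi_{n+1}$ and use $\tau<\frac56\eta$. Lemma 2.3 gives $D_n=O(\psi_n)$. Then (3.16) gives the second estimate in (3.9), and (b) follows.

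In general, Step 1 allows us to apply this argument to the admissible sequence $\psi_n+\alpha_n$. Thus $v_n=O(\psi_n+\alpha_n)$. Hence $\alpha_nv_n=O(\psi_n)$, and the preceding case applies.

**Step 5:** We derive the remaining statements from (b). Statement (c) is immediate. By (3.6),

$$K(\alpha_n)\le J(\alpha_n,s_n)\le M(D_n+\Phi_n/\alpha_n+v_n+\alpha_n^2),\tag{3.17}$$

which proves (d). If $\alpha_n=O(\psi_n)$, then $\sqrt{\Phi_n}=O(\psi_n)$, and (3.15) gives (e). □

To apply the theorem, we associate with a bounded sequence $a_n\ge0$ the majorant

$$\hat a_n=\sup_{j\ge1}\ (a_j+\alpha_j^2)\prod_{j<i\le n}(1+\tau\alpha_i)^{-1},$$

where an empty product equals 1. The sequence $\{\hat a_n\}$ is admissible, and $\hat a_n\ge a_n$.

**Corollary 3.3.** *Assume* (H1)–(H4) *and* (C1)–(C3), *and let $0<\sigma\le1$. Then*

$$|g(x_n)-g(q)|=O(\alpha_n^\sigma)\iff K(t)=O(t^\sigma)\ \text{ as }t\downarrow0.$$

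*In this case, $\|x_n-q\|=O(\alpha_n^{\sigma/2})$ and $\operatorname{res}(x_n)=O(\alpha_n^{(1+\sigma)/2})$. Furthermore, whenever $\zeta\ne0$, the method saturates:*

$$\limsup_{n\to\infty}\frac{g(q)-g(s_n)}{\alpha_n}>0.$$

**Proof.** Apply Theorem 3.2 with $\psi_n=\alpha_n^\sigma$. To pass from (d) to all small $t$, choose $n$ with $\alpha_{n+1}<2t\le\alpha_n$ and use Lemma 2.6(3). The two rates follow from (b) and Lemma 2.5.

For saturation, suppose that $a_n=(g(q)-g(s_n))^+=o(\alpha_n)$. We claim that $\hat a_n=o(\alpha_n)$. Let $j_0$ be large. Since $\{\alpha_n\}$ is admissible, the terms of the supremum with $j\ge j_0$ are at most

$$\alpha_n\sup_{j\ge j_0}(a_j+\alpha_j^2)/\alpha_j.$$

Each of the finitely many other terms is $o(\alpha_n)$, by (3.4), $\chi<\tau$ and $\sum\alpha_n=\infty$. This proves the claim. Theorem 3.2 now gives $K(\alpha_n)=o(\alpha_n)$, so $\zeta=0$ by Lemma 2.6(1). □

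The next result gives two-sided estimates. Its first part requires no regularity of $K$. Let

$$K_0(t)=\inf_{y\in H}\{\|y-q\|^2+\|\rho(t,y)\|^2\}.$$

**Corollary 3.4.** *Assume* (H1)–(H4) *and* (C3). *Let $\alpha_n=cn^{-p}$ with $c>0$ and $0<p<1$, and let $\zeta\ne0$.*

(1) *For all large $n$,*
$$M^{-1}K(\alpha_n/4)\le\sup_{j\ge n}\,(g(q)-g(s_j))\le\sup_{j\ge n}|g(q)-g(s_j)|\le MK(8\alpha_n).$$

(2) *If $K(2t)=O(K(t))$ as $t\downarrow0$, then*
$$g(q)-g(s_n)\asymp K(\alpha_n).$$
*If also $K(t)/t\to\infty$, then $g(q)-g(x_{n+1})\asymp K(\alpha_n)$.*

(3) *If $p<1/2$ and $\varepsilon_n=o(\alpha_n^3)$, then $\|s_n-q\|^2\asymp K_0(\alpha_n)$.*

**Proof.** (1) The product $\prod_{n/2<i\le n}(1+\tau\alpha_i)$ grows faster than any power of $n$. Hence

$$\hat a_n\le\sup_{j\ge n/2}a_j+O(\alpha_n^2).$$

By Lemma 2.6(1), $K(t)\ge t/M$ for small $t$, so the $O(\alpha_n^2)$ terms below can be absorbed.

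Take $a_n=K(2\alpha_n)$. For $j\ge n/2$ we have $2\alpha_j\le4\alpha_n$, so $\hat a_n\le MK(8\alpha_n)$ by Lemma 2.6(3). The implication (a) $\Rightarrow$ (b) gives the upper bound.

Take $a_n=(g(q)-g(s_n))^+$. The implication (c) $\Rightarrow$ (d) gives $K(\alpha_{2n})\le M\sup_{j\ge n}a_j$. Since $K(\alpha_n/4)\le21K(\alpha_{2n})$, the lower bound follows.

(2) Let $\psi_n=\hat a_n$ with $a_n=K(2\alpha_n)$. By the proof of (1) and the hypothesis on $K$,

$$\alpha_n/M\le\psi_n\le MK(\alpha_n).$$

Thus (b) gives the upper bound. Since $\chi_n\to0$, (3.10) gives $v_n=o(\psi_n)$. Dividing (3.14) by $\alpha_{n+1}$, we get

$$M^{-1}(D_n+\Phi_n/\alpha_n)\le g(q)-g(s_n)+o(K(\alpha_n)).$$

Together with (3.17), this proves the lower bound. The last assertion follows from (3.15).

(3) Here the classical comparison with the implicit method suffices. Let $\bar z_t$ be the fixed point of $W-t\Gamma$. For every $y$,

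$$\|y-\bar z_t\|\le\frac{\|y-Wy+t\Gamma(y)\|}{\eta t}\le\frac{\|\rho(t,y)\|+\Lambda\|y-q\|}\eta.\tag{3.18}$$

Also $\|\rho(t,\bar z_t)\|\le\Lambda\|\bar z_t-q\|$. Hence $\|\bar z_t-q\|^2\asymp K_0(t)$. Moreover, $2\|\bar z_t-q\|\ge t\|\Gamma(\bar z_t)\|$ and $\zeta\ne0$, so $\|\bar z_t-q\|\ge t/M$.

Since $\chi_n=o(\alpha_n)$, dividing (3.8) by $\alpha_n$ and applying Lemma 2.3 gives $\|d_n\|=o(\alpha_n^2)$. By (3.5), $\|s_n-Ws_n+\alpha_n\Gamma(s_n)\|=o(\alpha_n^2)$. The first inequality in (3.18) now gives $\|s_n-\bar z_{\alpha_n}\|=o(\alpha_n)$. □

We next relate $K$ to the three constraint sets. Let $R_1=S_{\bar r}$, $R_2=\Pi_{\bar\lambda}$, $R_3=T$, and $C_i=\operatorname{Fix}(R_i)$. Put $\sigma_i(m)=\sup_{x\in C_i}\langle m,x-q\rangle\ge0$ and

$$L(t)=\inf_{m_1,m_2,m_3\in H}\Big\{\Big\|\zeta+\sum_im_i\Big\|^2+\sum_i\sigma_i(m_i)+t\sum_i\|m_i\|^2\Big\}.$$

We say that (1.2) *has Lagrange multipliers* if $-\zeta=m_1+m_2+m_3$ with each $m_i$ normal to $C_i$ at $q$, that is, with $\sigma_i(m_i)=0$.

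Consider the following condition, which holds for metric projections and places no restriction on how the sets intersect:

(R) $\operatorname{dist}(x,C_i)\le M\|x-R_ix\|$ for $i=1,2,3$ and all $x\in C$ near $q$.

**Theorem 3.5.** *Assume* (H1)–(H4). *Then $L(t)\le MK(t)$, and under* (R) *we have $K(t)\asymp L(t)$.*

*Assume also* (C1)–(C3). *If $|g(x_n)-g(q)|=O(\alpha_n)$, then* (1.2) *has Lagrange multipliers. Under* (R), *the converse holds.*

**Proof. Step 1:** We show that $L\le MK$. If $R$ is nonexpansive and $Rx=x$, then

$$2\langle z-Rz,x-q\rangle\le\|z-q\|^2-\|Rz-q\|^2.\tag{3.19}$$

Fix $y$. Assign each vector in (2.4) to the set $C_i$ whose mapping produced it, and assign $y-p_1$ to $C_1\subset C$. Let $tm_i$ be the sum of the vectors assigned to $C_i$.

Then $\zeta+\sum m_i=\rho(t,y)$, and $t\sum\|m_i\|^2\le M\Phi(y)/t$ by Lemma 2.5. Add the six corresponding instances of (3.19), and use

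$$\|p_2-q\|^2\le(1-\bar\beta)\|p_1-q\|^2+\bar\beta\|p''-q\|^2.$$

We get $2t\sum\sigma_i(m_i)\le\|y-q\|^2-\|Wy-q\|^2\le2\Phi(y)$. Hence $L(t)\le MJ(t,y)$.

**Step 2:** We show that $K\le ML$ for small $t$ under (R). For every $x\in H$ we have $\langle m_i,x-q\rangle\le\sigma_i(m_i)+\|m_i\|\operatorname{dist}(x,C_i)$. Taking nearly optimal $m_i$, we obtain

$$\ell(x)\le\sqrt{L(t)}\,\|x-q\|+L(t)+\sqrt{L(t)/t}\,\sum_i\operatorname{dist}(x,C_i).\tag{3.20}$$

Take $x=z_t$. By (2.5), $\|z_t-q\|^2\le\ell(z_t)$. By Lemma 2.5 and (R) at $Vz_t$,

$$\operatorname{dist}(z_t,C_i)\le M\sqrt{\Phi(z_t)}\le M\sqrt{t\,\ell(z_t)}.$$

Thus $\ell(z_t)\le L(t)+M\sqrt{L(t)\ell(z_t)}$, and so $K(t)\le2\ell(z_t)\le ML(t)$.

**Step 3:** We show that $L(t)=O(t)$ exactly when multipliers exist. Multipliers clearly give $L(t)=O(t)$. Conversely, if $L(t)=O(t)$, there are bounded families $m_i(t)$ with $\zeta+\sum m_i(t)\to0$ and $\sigma_i(m_i(t))\to0$. Each $\sigma_i$ is weakly lower semicontinuous, so a weak cluster point of these triples is a triple of multipliers. Corollary 3.3 with $\sigma=1$ completes the proof. □

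Finally, we show that the resulting order for the distance cannot be improved in the worst case by using another deterministic method.

**Theorem 3.6.** *Let $0<\sigma\le1$.*

(1) *Assume* (H1)–(H4) *with $T_n,\beta_n,\lambda_n,r_n$ constant. Let $\alpha_n=c/n$ with $\eta c>\sigma/2$. Suppose that $\|x_1-q\|\le1$, $\|\zeta\|\le1$, and $K(t)\le t^\sigma$ for all $t>0$. Then $\|x_n-q\|^2\le Mn^{-\sigma}$, where $M$ depends only on $\eta,\Lambda,c,\sigma$.*

(2) *Let $C=H$ be infinite-dimensional, $g(x)=\frac12\|x\|^2$, $\Theta=0$, $\varphi=0$, $F=B=0$ and $\bar\beta=0$. Consider any deterministic method that returns a point $w$ after $n\ge1$ evaluations of $T$. There is an affine nonexpansive $T$ with $\|q\|=\|\zeta\|\le1$ and $K(t)\le t^\sigma$ for all $t>0$, such that $\|w-q\|^2\ge\frac14n^{-\sigma}$.*

**Proof.** (1) Use (3.1) with $m=\lceil n/2\rceil$ and $t=\alpha_m$. It gives

$$n^{\sigma/2}\|s_n-q\|\le\big(2^{\sigma/2-\eta c}+o(1)\big)m^{\sigma/2}\|s_m-q\|+M,$$

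uniformly over the stated class. The initial terms are bounded uniformly as well, because $\|s_j-q\|\le(1+\alpha_j\Lambda)\|x_j-q\|+\alpha_j\|\zeta\|$. The claim follows by induction.

(2) We rescale the cyclic shift example used by Park and Ryu [21] for residuals, and apply the usual resisting oracle argument. Let $N=2n$ and $a=N^{-(1+\sigma)/2}$. For orthonormal $e_1,\dots,e_N$, put

$$Ux=\sum_{i<N}\langle x,e_i\rangle e_{i+1}-\langle x,e_N\rangle e_1,\qquad Tx=Ux+2ae_1.$$

On the span of the $e_i$, the operator $U$ is an isometry with $U^N=-I$. The unique fixed point of $W=T$ is $q=a\sum e_i$. We have $\zeta=q$ and $\|q\|^2=N^{-\sigma}$.

If $tN\ge1$, then $K(t)\le\|q\|^2\le t^\sigma$. If $tN<1$, take $y=q-\frac t2\sum_{j=0}^{N-1}U^jq$. Then $\rho(t,y)=0$ and $\Phi(y)=t^2\|q\|^2/2$. Hence

$$K(t)\le(t^2N^2/4+t/2)\|q\|^2\le tN\cdot N^{-\sigma}\le t^\sigma.$$

It remains to choose the $e_i$. When the method makes its $j$th query $w_j$, choose $e_j$ orthogonal to $w_1,\dots,w_j$ and to $e_1,\dots,e_{j-1}$. Answer with $\sum_{i<j}\langle w_j,e_i\rangle e_{i+1}+2ae_1$. At the end, choose $e_{n+1},\dots,e_N$ orthogonal to the earlier $e_i$, to all queries and to $w$. All answers agree with $T$, and $\|w-q\|^2\ge na^2\ge\frac14n^{-\sigma}$. □

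**Remark 3.1.**

(1) Theorem 3.1 contains Theorem 3.1 of [3], with $A$ self-adjoint as in the proof given there. The assumption $C\pm C\subset C$ makes $C$ a closed subspace. Extend $f$ and $h$ by composition with $P_C$, and extend $A$ by the identity on $C^\perp$. The conditions $\gamma k<(1+\mu)\bar\gamma$ and $\bar\gamma<1$ give $\eta>0$, and Jung's remaining hypotheses give (H1), (H2), (H4) and (C1). His conditions (A5), (B1) and (B2) are not needed. In that setting $s_n=y_n$, so Corollary 3.4 concerns his original iterates.

(2) Hölder error bounds, as used in [8], are one way to bound $K$. Suppose that $\operatorname{dist}(x,\Omega)\le M\operatorname{res}(x)^\theta$ for $x\in C$ near $q$, with $0<\theta\le1$. Since $\ell\le0$ on $\Omega$, Lemma 2.5 and (2.5) give

$$\ell(z_t)\le\|\zeta\|\operatorname{dist}(z_t,\Omega)\le M(t\,\ell(z_t))^{\theta/2}.$$

Hence $K(t)=O(t^{\theta/(2-\theta)})$.

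(3) Such error bounds are not necessary for polynomial rates. In $\ell^2$, let $W=T$ with $Te_j=(1-1/j)e_j$. Let $g(x)=\frac12\|x-u\|^2$ with $\langle u,e_j\rangle^2=j^{-1-\sigma}$, where $0<\sigma<1$. Then $\Omega=\{0\}$, and no Hölder error bound holds near $0$. Minimizing $J$ coordinatewise gives

$$K(t)\asymp\sum_jj^{-1-\sigma}\min\{1,jt\}\asymp t^\sigma.$$

(4) For a nonlinear example, take $C=C_1=\mathbb R^2$ and $g(x)=\frac12\|x-(1,0)\|^2$. Let $R_2$ and $R_3$ be the projections onto $C_2=\{(a,b):b\le0\}$ and $C_3=\{(a,b):b\ge a^2\}$. The vectors $m_1=0$, $m_2=(0,t^{-1/3})$ and $m_3=(1,-t^{-1/3})$ give $L(t)=O(t^{1/3})$. Inequality (3.20) at $x=(t^{1/3},0)$ gives the reverse bound. For constant data and $\alpha_n=cn^{-p}$ with $0<p<1$, Theorem 3.5 and Corollary 3.4 yield

$$g(q)-g(x_n)\asymp n^{-p/3}$$

from every starting point.

(5) For $p\ge1/2$, the inverse results concern the objective error. In that range we claim only an upper bound for the distance, together with its worst-case optimality at $p=1$.

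## References

1. Peng, J-W, Yao, J-C: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan J Math. **12**, 1401–1432 (2008)
2. Halpern, B: Fixed points of nonexpanding maps. Bull Am Math Soc. **73**, 957–961 (1967)
3. Jung, JS: A general composite iterative method for generalized mixed equilibrium problems, variational inequality problems and optimization problems. J Inequal Appl. **2011**, 51 (2011)
4. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J Optim. **27**, 640–660 (2017)
5. Lieder, F: On the convergence rate of the Halpern-iteration. Optim Lett. **15**, 405–418 (2021)
6. Kohlenbach, U: On quantitative versions of theorems due to F.E. Browder and R. Wittmann. Adv Math. **226**, 2764–2795 (2011)
7. Dumitru, N, Leuştean, L: Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798 (2026)
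8. Barros, P, Guigues, V, Behling, R, Santos, L-R: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
9. Boţ, RI, Chenchene, E, Csetnek, ER, Hulett, DA: Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389 (2025)
10. Sharp regularization bounds for simple bilevel optimization: a value function approach. arXiv:2612.28016 (2026)
11. Hofmann, B, Kaltenbacher, B, Resmerita, E: Lavrentiev's regularization method in Hilbert spaces revisited. Inverse Probl Imaging. **10**, 741–764 (2016)
12. Butzer, PL, Westphal, U: The mean ergodic theorem and saturation. Indiana Univ Math J. **20**, 1163–1174 (1971)
13. Plato, R: Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems. SIAM J Numer Anal. **55**, 1315–1329 (2017)
14. Lions, P-L: Approximation de points fixes de contractions. C R Acad Sci Paris Sér A-B. **284**, 1357–1359 (1977)
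15. Hofmann, B: Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators. Math Methods Appl Sci. **29**, 351–371 (2006)
16. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math Student. **63**, 123–145 (1994)
17. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J Nonlinear Convex Anal. **6**, 117–136 (2005)
18. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch Ration Mech Anal. **24**, 82–90 (1967)
19. Xu, HK: An iterative approach to quadratic optimization. J Optim Theory Appl. **116**, 659–678 (2003)
20. Bruck, RE: A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. Israel J Math. **32**, 107–116 (1979)
21. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning, PMLR **162** (2022)
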